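\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\PSD}{\mathcal{PSD}}
\newcommand{\DN}{\mathcal{DN}}
\newcommand{\SPN}{\mathcal{SPN}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On Exact Doubly Nonnegative Relaxations of Standard Quadratic Programs: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard quadratic program asks for the least value of a quadratic form on the unit simplex, and its doubly nonnegative relaxation bounds this value from below. G\"okmen and Y{\i}ld{\i}r{\i}m characterized the instances for which the bound is exact, relying on strong conic duality and on the description of the dual of the doubly nonnegative cone. We give a short proof of their full characterization that calls on neither result. We minimize one sum of squares over the positive semidefinite matrices and observe that the residual is doubly nonnegative. Exactness then forces the residual to vanish. The characterization of positive gaps follows at once. We also prove exactness for the weighted clique instances of perfect graphs by writing down a covariance matrix.
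\end{abstract}

\section{Introduction}

Given a real symmetric $n\times n$ matrix $Q$, the associated standard quadratic program~\cite{Bomze} is
\[
\textrm{(StQP)}\qquad \nu(Q)=\min\{x^TQx: x\in\Delta_n\},
\qquad \Delta_n=\{x\in\R^n: e^Tx=1,\ x\ge0\},
\]
where $e=(1,\ldots,1)^T$. The objective is linear in $xx^T$, a positive semidefinite matrix whose entries are nonnegative and sum to one. Minimizing over all matrices with these properties gives the \emph{doubly nonnegative relaxation}. We denote its value by $\ell(Q)$ and call the relaxation \emph{exact} if $\ell(Q)=\nu(Q)$.

The main theorem of G\"okmen and Y{\i}ld{\i}r{\i}m~\cite{GY} describes all exact instances. A point $x\in\Delta_n$ is optimal and the relaxation is exact if and only if
\[
Q=P+N+\lambda ee^T,\qquad x^TPx=x^TNx=0,
\]
for some positive semidefinite $P$, some symmetric $N$ with nonnegative entries, and some $\lambda\in\R$. Sufficiency is a direct computation. The difficulty is to produce $P$ and $N$, and in~\cite{GY} they are supplied by the conic duality theorem.

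This note does three things.
\begin{enumerate}
\item It proves the characterization in full from the existence of a minimum on a compact set and two directional derivatives (Section~\ref{exact}).
\item It exhibits the matrix $P$ for the weighted clique instances of perfect graphs, which makes the theta numbers used in~\cite{GY} unnecessary for proving exactness (Section~\ref{perfect}).
\item It deduces the characterization of the instances with a positive gap (Section~\ref{gap}).
\end{enumerate}
The theorems are those of~\cite{GY}, and the contribution lies in the proofs. Earlier work and notation occupy the rest of this section. Section~\ref{prelim} lists the elementary facts that we use, and Section~\ref{conc} contains final comments.

\subsection{Literature Review}

Bomze et al.~\cite{BDKRQT} reformulated (StQP) over the completely positive cone, and a theorem of Diananda~\cite{Diananda} implies that the relaxation is exact whenever $n\le4$. The characterization for general $n$ consists of Lemma~3.1, Proposition~3.1 and Corollary~3.1 of~\cite{GY}; we use the numbering of the arXiv version throughout.

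More recently, Chen~\cite{Chen} proved exactness with high probability in several random models. Blekherman, Dey, Dunbar and Kocuk~\cite{BDDK} proved it for matrices with ordered off-diagonal entries. They also gave simple proofs for two of the three exact families of~\cite{GY}, namely convex instances and instances with a smallest entry on the diagonal. Like~\cite{GY}, they quote strong duality to link the relaxation with decompositions of the above form.

Our method has classical roots. Reading a certificate off the residual of a nearest point problem underlies Moreau's decomposition~\cite{Moreau} and Dax's proof of Farkas' lemma~\cite{Dax}. Contesse, Hiriart-Urruty and Penot~\cite{CHP} derive theorems of the alternative from least squares solutions of linear inequalities. Closest to our setting is the numerical work of Kim, Kojima and Toh~\cite{KKT} and Ito et al.~\cite[Section~2.2]{IKKTT}, who test membership in a sum of two cones by least squares. The problem in Lemma~\ref{residual} is of this kind. Up to normalization, it is the dual of the doubly nonnegative projection problem~\cite{CLST} with the nonnegative variable eliminated. Here we analyze that problem directly and use it in place of duality theory.

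\subsection{Notation}

We keep the symbols of~\cite{GY}. The space $\cS^n$ of real symmetric $n\times n$ matrices carries the inner product $\la U,V\ra=\sum_{i,j}U_{ij}V_{ij}$ and the norm $\|U\|=\la U,U\ra^{1/2}$. The unit vectors are $e_1,\ldots,e_n$, and $E=ee^T$. The nonempty set of minimizers of (StQP) is $\Omega(Q)$. All inequalities between matrices are \emph{entrywise}, and $U_+$ is the matrix with entries $\max\{U_{ij},0\}$. In particular, $\|U_+\|^2=\la U_+,U\ra$.

\section{Preliminaries}\label{prelim}

\subsection{Convex Cones}

Let $\PSD^n$ and $\cN^n$ consist of the positive semidefinite and the entrywise nonnegative members of $\cS^n$, respectively, and put
\[
\DN^n=\PSD^n\cap\cN^n,\qquad \SPN^n=\PSD^n+\cN^n .
\]
Thus $M\in\SPN^n$ means that $P\le M$ for some $P\in\PSD^n$. Writing $P\in\PSD^n$ as a sum of matrices $bb^T$ shows that
\begin{equation}\label{psd}
2|P_{ij}|\le P_{ii}+P_{jj},\qquad \la P,X\ra\ge0\quad\text{for all }X\in\PSD^n,
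\end{equation}
and that $x^TPx=0$ if and only if $Px=0$.

\subsection{Doubly Nonnegative Relaxation}

The relaxation is
\[
\textrm{(DN)}\qquad \ell(Q)=\min\{\la Q,X\ra: \la E,X\ra=1,\ X\in\DN^n\}.
\]
Its feasible set is compact and contains $xx^T$ for every $x\in\Delta_n$, so
\begin{equation}\label{chain}
\ell(Q)\le\nu(Q)\le x^TQx\qquad\text{for all }x\in\Delta_n .
\end{equation}
Every nonzero matrix in $\DN^n$ is a positive multiple of a feasible one. Hence
\begin{equation}\label{hom}
\ell(Q)\ge\lambda\quad\Longleftrightarrow\quad
\la Q-\lambda E,X\ra\ge0\ \text{ for all }X\in\DN^n .
\end{equation}

\section{Instances with Exact Relaxations}\label{exact}

For $x\in\Delta_n$, the sets to be described are
\[
\cQ^n=\{Q\in\cS^n:\ell(Q)=\nu(Q)\},\qquad
\cQ_x=\{Q\in\cQ^n: x\in\Omega(Q)\}.
\]
The description involves the line $\cL=\{\lambda E:\lambda\in\R\}$ and the cones
\[
\cP_x=\{P\in\PSD^n:x^TPx=0\},\qquad
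\cN_x=\{N\in\cN^n:x^TNx=0\}.
\]
To find a positive semidefinite $P$ with $P\le M$, we choose one that violates these inequalities least.

\begin{lemma}\label{residual}
For every $M\in\cS^n$, there is $P\in\PSD^n$ whose residual $X=(P-M)_+$ satisfies
\[
X\in\DN^n\qquad\text{and}\qquad \|X\|^2\le-\la M,X\ra .
\]
\end{lemma}

\begin{proof}
Let $P$ minimize $f(P)=\|(P-M)_+\|^2$ over $\PSD^n$. A minimizer exists by compactness: the condition $f(P)\le f(0)$ gives $P_{ii}\le M_{ii}+\sqrt{f(0)}$, which bounds all entries of $P$ by~\eqref{psd}.

The derivative of $\max\{\tau,0\}^2$ is $2\max\{\tau,0\}$, so the gradient of $f$ at $P$ is $2X$. For $u\in\R^n$ and $0\le\tau\le1$, both $P+\tau uu^T$ and $P-\tau P$ are positive semidefinite. Minimality therefore gives
\[
u^TXu\ge0\qquad\text{and}\qquad \la X,P\ra\le0 .
\]
Since $X\ge0$, the first inequality shows that $X\in\DN^n$. The second yields $\|X\|^2=\la X,P-M\ra\le-\la M,X\ra$.
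\end{proof}

The characterization is now a cycle of three implications.

\begin{theorem}[G\"okmen and Y{\i}ld{\i}r{\i}m]\label{main}
For $Q\in\cS^n$, $x\in\Delta_n$ and $\lambda\in\R$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\lambda=x^TQx=\nu(Q)=\ell(Q)$;
\item[(ii)] $\lambda=x^TQx$ and $Q-\lambda E\in\SPN^n$;
\item[(iii)] $Q=P+N+\lambda E$ for some $P\in\cP_x$ and $N\in\cN_x$.
\end{enumerate}
Consequently,
\begin{align}
\cQ_x&=\{Q\in\cS^n:Q-(x^TQx)E\in\SPN^n\}=\cP_x+\cN_x+\cL,\label{Qx}\\
\cQ^n&=\bigcup_{x\in\Delta_n}(\cP_x+\cN_x+\cL).\label{Qn}
\end{align}
\end{theorem}

\begin{proof}
Put $M=Q-\lambda E$.

(i)$\Rightarrow$(ii). Take $P$ and $X$ from Lemma~\ref{residual}. By~\eqref{hom}, we have $\la M,X\ra\ge0$. Hence $X=0$, that is, $P\le M$.

(ii)$\Rightarrow$(iii). Write $M=P+N$ with $P\in\PSD^n$ and $N\in\cN^n$. The nonnegative numbers $x^TPx$ and $x^TNx$ sum to $x^TMx=0$, so both vanish.

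(iii)$\Rightarrow$(i). We have $x^TQx=\lambda$, and $\la P+N,X\ra\ge0$ for all $X\in\DN^n$ by~\eqref{psd}. Now \eqref{hom} and~\eqref{chain} give $\lambda\le\ell(Q)\le\nu(Q)\le x^TQx=\lambda$.

Finally, $Q\in\cQ_x$ means that (i) holds for some $\lambda$, which gives~\eqref{Qx}. Since $\Omega(Q)$ is never empty, \eqref{Qn} follows.
\end{proof}

The implication (iii)$\Rightarrow$(i) includes the assertion of~\cite[Proposition~3.1]{GY} that every decomposition has $\lambda=x^TQx=\nu(Q)=\ell(Q)$. The formula used there to generate instances,
\[
\cP_x=\{(I-ex^T)K(I-xe^T):K\in\PSD^n\},
\]
also takes one line: $(I-xe^T)x=0$, and for $P\in\cP_x$ one may choose $K=P$.

Let us compare the two proofs. The argument in~\cite{GY} is brief once the following are granted.
\begin{enumerate}
\item[(a)] Under Slater's condition, a conic program has no duality gap and its dual optimum is attained.
\item[(b)] The dual cone of $\DN^n$ is $\SPN^n$. The usual proof obtains the dual of an intersection by separation, uses the self-duality of $\PSD^n$ and $\cN^n$, and then shows that their sum is closed.
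\item[(c)] A point $x\in\Delta_n$ is optimal if and only if $Q-(x^TQx)E$ is copositive.
\end{enumerate}
Above, the scaling~\eqref{hom} removes the need for (a), the inequalities~\eqref{chain} remove (c), and Lemma~\ref{residual} takes the place of all three steps in (b).

Quoting (b) instead of Lemma~\ref{residual} would amount to assuming the difficult implication, because (b) is a special case of the theorem. Indeed, suppose that $\la M,X\ra\ge0$ for all $X\in\DN^n$, and let $Q\in\cS^{n+1}$ be $M$ bordered by a zero row and column. Then (i) holds with $x=e_{n+1}$ and $\lambda=0$. By (ii), $Q\in\SPN^{n+1}$, and so $M\in\SPN^n$.

\section{Weighted Clique Instances of Perfect Graphs}\label{perfect}

Of the three exact families in~\cite{GY}, two already have simple proofs~\cite{GY,BDDK}. The proof for the third combines a weighted Motzkin--Straus theorem~\cite{GHPR}, an identity between $1/\ell(Q)$ and a strengthened theta number, and the exactness of the theta number on perfect graphs. We verify condition (ii) of Theorem~\ref{main} instead.

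Let $G$ be a graph on $\{1,\ldots,n\}$. For a weight vector $w\ge0$, let $\omega(w)$ be the largest weight of a clique. When all weights are positive, let $\cM(G,w)$ be the set of $Q\in\cS^n$ such that
\[
Q_{ii}=1/w_i,\qquad Q_{ij}=0\ \text{ on edges},\qquad
2Q_{ij}\ge Q_{ii}+Q_{jj}\ \text{ on nonedges}.
\]
The graph is \emph{perfect} if the chromatic and clique numbers agree on each induced subgraph. By~\cite{CRST}, this is equivalent to the definition by excluded subgraphs adopted in~\cite{GY}.

Call the incidence vector of a stable set, possibly empty, a \emph{stable vector}. The next fact is due to Lov\'asz~\cite{Lov72}. We reproduce the standard induction (see~\cite[Chapter~65]{Schrijver}).

\begin{lemma}[Lov\'asz]\label{color}
If $G$ is perfect and all weights are positive, then $w/\omega(w)$ is a convex combination of stable vectors.
\end{lemma}

\begin{proof}
We show by induction on $e^Tw$ that each integer vector $w\ge0$ is a sum of at most $\omega(w)$ stable vectors. If $w\le e$, color the subgraph induced by the support of $w$.

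Otherwise, some $w_k$ is at least $2$. By induction, $w'=w-e_k$ is a sum of at most $\omega(w)$ stable vectors, one of which, say $z$, has $z_k=1$. Under the weights $w-z\ge0$, a clique containing $k$ has weight at most $\omega(w)-1$. So does a clique avoiding $k$, since on it $w-z$ agrees with $w'-z$, a sum of at most $\omega(w)-1$ stable vectors. Thus $\omega(w-z)\le\omega(w)-1$, and applying the induction hypothesis to $w-z$ completes the step.

Padding with zero vectors proves the lemma for integer weights. Scaling extends it to rational weights, and continuity to real ones.
\end{proof}

\begin{proposition}[{\cite[Proposition~4.5]{GY}}]
Let $G$ be perfect, let all weights be positive, and put $\omega=\omega(w)$. For all $Q\in\cM(G,w)$ and $\gamma\in\R$,
\[
\ell(Q+\gamma E)=\nu(Q+\gamma E)=\gamma+1/\omega .
\]
\end{proposition}

\begin{proof}
Set $x_i=w_i/\omega$ on a clique of weight $\omega$ and $x_i=0$ elsewhere. Then $x\in\Delta_n$ and $x^TQx=1/\omega$. By Lemma~\ref{color}, there is a random stable vector $z$ with mean $w/\omega$. Let $P\in\PSD^n$ be $\omega$ times the covariance matrix of $(z_1/w_1,\ldots,z_n/w_n)$, so that
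\[
P_{ij}=\frac{\omega\,\mathbb{E}[z_iz_j]}{w_iw_j}-\frac1\omega .
\]
We have $z_i^2=z_i$, and $z_iz_j=0$ on edges. Hence $P_{ij}=Q_{ij}-1/\omega$ on the diagonal and on edges. On nonedges, \eqref{psd} gives
\[
P_{ij}\le\tfrac12(P_{ii}+P_{jj})\le Q_{ij}-1/\omega .
\]
Thus $P\le Q-E/\omega$, and $Q+\gamma E$ satisfies Theorem~\ref{main}(ii) with $\lambda=\gamma+1/\omega$.
\end{proof}

The idea of turning a fractional coloring into a semidefinite certificate goes back to Lov\'asz~\cite{Lov79}; see~\cite{AD} for sum of squares certificates in the unweighted case. The estimate on nonedges appears, for a different purpose, in the proof of~\cite[Proposition~5.1]{GY}.

\section{Instances with Positive Gaps}\label{gap}

The copositive cone is $\COP^n=\{M\in\cS^n:\nu(M)\ge0\}$. Since $\nu$ is continuous and $\nu(M-\lambda E)=\nu(M)-\lambda$, its boundary is $\partial\COP^n=\{M\in\cS^n:\nu(M)=0\}$.

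\begin{proposition}[{\cite[Proposition~6.1]{GY}}]
A matrix $Q\in\cS^n$ satisfies $\ell(Q)<\nu(Q)$ if and only if $Q=\lambda E+M$ for some $\lambda\in\R$ and $M\in\partial\COP^n\setminus\SPN^n$. In that case, $\lambda=\nu(Q)$ and $\Omega(Q)=\{x\in\Delta_n:x^TMx=0\}$.
\end{proposition}

\begin{proof}
The matrix $M=Q-\lambda E$ lies in $\partial\COP^n$ exactly when $\lambda=\nu(Q)$, and its zeros in $\Delta_n$ then form $\Omega(Q)$. For this $\lambda$ and any $x\in\Omega(Q)$, the equivalence of (i) and (ii) in Theorem~\ref{main} says that the relaxation is exact if and only if $M\in\SPN^n$.
\end{proof}

\section{Concluding Remarks}\label{conc}

A single minimization accounts for both exact and inexact instances. Apply Lemma~\ref{residual} to $M=Q-\nu(Q)E$. If $X=0$, then $P$ and $N=M-P$ give the decomposition of Theorem~\ref{main} for every $x\in\Omega(Q)$. If $X\ne0$, then $X/\la E,X\ra$ is feasible for (DN) and has value at most $\nu(Q)-\|X\|^2/\la E,X\ra$, so it exhibits the gap. Forming $M$ requires $\nu(Q)$, so this does not by itself give an efficient test for membership in $\cQ^n$.

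\end{document}
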